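# A TRUNCATION STRATEGY FOR GCR WITH A CONVERGENCE BOUND RELATIVE TO FULL GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truncated Krylov subspace method must decide which subspace to keep before it knows what later iterations will need. We show that this decision can be made with a guarantee. Given integers $m$ and $1\le d\le\sqrt m$, there is a deterministic truncation strategy for GCR that keeps $O(m/d)$ vectors and has the following property in exact complex arithmetic. For every nonsingular matrix, with condition number $\kappa$, and every $j\le m$, the residual norm after $j+d^2$ iterations is at most $(2\kappa)^{2d^2}$ times that of full GMRES after $j$ iterations. In particular, $O(\sqrt n)$ vectors suffice to solve every nonsingular system of order $n$ in at most $2n$ iterations. We also show that the order $d^2$ of the delay is optimal for deterministic methods that use only linear combinations, inner products, and products with the matrix, provided the number of stored vectors is at least $4d^6$. Each truncation is defined by a polynomial problem whose size does not depend on $n$. We prove that this problem is solvable, but we give no efficient algorithm for it.

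**Key words.** GMRES, GCR, GCROT, truncation, harmonic Ritz values, finite termination, non-Hermitian linear systems

**AMS subject classifications.** Primary, 65F10; Secondary, 15A18, 15A60, 65Y20

## 1. Introduction.

Consider a linear system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ is nonsingular, and let $r_0=b-Ax_0$ be the initial residual. We write $\|\cdot\|$ for the 2-norm and $\kappa=\|A\|\,\|A^{-1}\|$. For a vector or matrix $X$, let $K^j(A,X)$ be the span of the columns of $X,AX,\dots,A^{j-1}X$. The $j$th residual $\hat r_j$ of full GMRES [20] is the shortest vector in $r_0+AK^j(A,r_0)$, and the storage used to compute it grows linearly with $j$.

We first recall GCR [7] with general truncation. The method stores an approximate solution $x$, its residual $r$, and matrices $U$ and $C$ such that

$$AU=C,\qquad C^HC=I,\qquad C^Hr=0. \tag{1.2}$$

An iteration takes a vector $v$ with $Av\notin\operatorname{range}(C)$ and computes

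$$c=\frac{Av-CC^HAv}{\|Av-CC^HAv\|},\qquad u=\frac{v-UC^HAv}{\|Av-CC^HAv\|}. \tag{1.3}$$

It appends $c$ to $C$ and $u$ to $U$, adds $uc^Hr$ to $x$, and subtracts $cc^Hr$ from $r$. We take $v=r$ unless $Ar\in\operatorname{range}(C)$. In that case standard GCR breaks down, and we take $v\in\operatorname{range}(C)$, as in Orthodir [24]. A *truncation* replaces $C$ and $U$ by $CW$ and $UW$, where $W$ has orthonormal columns. Thus any subspace of $\operatorname{range}(C)$ may be kept, and the residual norm never increases.

De Sturler [5] proposed to use this freedom to approach the convergence of full GMRES with limited storage. He determined exactly how much each subspace has contributed to the iterations already carried out. His method GCROT keeps the most useful subspace, on the assumption that it will remain useful. As he points out, this assumption cannot be checked in advance. The question is therefore whether some truncation, selected from past information only, guarantees good convergence in the future.

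Several other selection rules have been proposed. One may keep recent corrections [1, 4, 11] or harmonic Ritz vectors [14, 15, 17]; see [6] for an analysis of such strategies. A priori bounds for these methods require additional hypotheses, for example on the field of values or on the quality of an approximate invariant subspace. Short recurrences that lose nothing exist only for special matrices [2, 8]. The residuals of QMR [10] and DQGMRES [21] can be compared with those of GMRES, but the comparison involves the condition number of the computed basis, which is not controlled in advance. We know of no earlier truncation strategy with an a priori bound in terms of $\|\hat r_j\|$ for all nonsingular matrices. Our main result gives one. Throughout, arithmetic is exact.

THEOREM 1.1. *Let $m$ and $d$ be integers with $1\le d\le\sqrt m$. There is a deterministic truncation strategy, which depends on $m$ and $d$ and selects its truncations from the matrices $C^HU$ alone, with the following property. For every nonsingular $A$ and every $r_0$, the matrix $C$ has at most $1323\,m/d$ columns during the first $m+d^2$ iterations, and*

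$$\|r_{j+d^2}\|\le(2\kappa)^{2d^2}\,\|\hat r_j\|,\qquad 0\le j\le m. \tag{1.4}$$

Residuals after exact termination are taken to be zero. We call $d^2$ the *delay*. If we reduce the storage by a fixed factor, then neither the delay nor the factor in (1.4) depends on $m$ or $n$.

The bound is most informative when a long plateau is followed by fast convergence. Suppose that $\|\hat r_{m_0+i}\|\le\rho^i\|r_0\|$ for $m_0\le m_0+i\le m$, with $0<\rho<1$. Then the truncated method satisfies the same bound shifted by

$$d^2\Big(1+\frac{2\log 2\kappa}{\log(1/\rho)}\Big)$$

iterations, up to iteration $m+d^2$, however long the plateau $m_0$ is. If GMRES has reduced the residual only slightly, (1.4) may give no information.

Taking $m=n$ and $d=\lfloor\sqrt{\varepsilon n}\rfloor$ gives a statement without the condition number.

COROLLARY 1.2. *For $1/n\le\varepsilon\le1$, truncated GCR with $O(\sqrt{n/\varepsilon})$ vectors can solve every nonsingular system of order $n$ exactly in at most $(1+\varepsilon)n$ iterations.*

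For comparison, if $A$ is the cyclic shift and $r_0$ is a Cartesian basis vector, restarted GMRES makes no progress with any cycle length below $n$.

The quadratic delay is necessary, even in a much larger class of methods.

DEFINITION 1.3. *An $M$-vector method stores at most $M$ vectors, initially only $b$. In each iteration it multiplies one linear combination of the stored vectors by $A$. It then replaces the stored vectors by at most $M$ linear combinations of these vectors and the product. Its approximate solution is a linear combination of the stored vectors. All coefficients are arbitrary deterministic functions of the inner products, current and past, between vectors that were available at the same time.*

With $x_0=0$, GCR with at most $M$ columns in $C$ and any truncation rule based on such inner products is a $(2M+2)$-vector method.

THEOREM 1.4. *Let $d\ge1$, $M\ge4d^6$, and $n>3dM$ be integers. For every $M$-vector method there is a system of order $n$ with $\kappa\le2$ that the method has not solved exactly after $n+d^2-2$ iterations.*

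Since $\hat r_n=0$, a bound like (1.4) with delay $d^2-2$ is then impossible, whatever finite factor is allowed.

Theorem 1.4 does not cover methods that use random vectors or individual entries of vectors. Examples are IDR($s$), which generically terminates after about $n+n/s$ products [22], and sketched GMRES [16]. Lower bounds on the number of products without a restriction on storage are given in [3].

The idea behind Theorem 1.1 is as follows. Discarding a harmonic Ritz direction, as in an implicit restart [14, 23], costs one iteration and a bounded factor. Discarding a whole eigenspace of the projected problem costs no more. We therefore first set aside $k$ vectors, chosen so that the remaining harmonic Ritz values coalesce in groups whose average size is of order at least $k$. We can then discard on the order of $kd$ dimensions at the price of $d$ iterations.

In section 2 we analyze the effect of discarding a subspace and of setting one aside. In section 3 we prove that the required vectors exist. In section 4 we describe the strategy and prove Theorem 1.1, in section 5 we prove Theorem 1.4, and section 6 contains our conclusions.

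## 2. Discarding and locking subspaces.

We split $\operatorname{range}(C)$ into a *locked space* $\mathcal L$, which is never truncated, and a *working space* $\mathcal E$. The *compression* of an operator to a subspace is its restriction followed by the orthogonal projection onto that subspace.

Let $L$ be an orthonormal basis of $\mathcal L$, and let $T$ be the compression of $A$ to $\mathcal L^\perp$. If $L^HA^{-1}L$ is invertible, then so is $T$, and

$$T^{-1}y=A^{-1}y-A^{-1}L(L^HA^{-1}L)^{-1}L^HA^{-1}y,\qquad y\perp\mathcal L. \tag{2.1}$$

Indeed, the right-hand side is orthogonal to $\mathcal L$, and $A$ maps it into $y+\mathcal L$.

DEFINITION 2.1. *A triple $(\mathcal L,\mathcal E,r)$ is a regular state if its members are mutually orthogonal and*

$$\|(L^HA^{-1}L)^{-1}\|\le2\|A\|, \tag{2.2}$$

$$T^{-1}\mathcal E\subset\mathcal E+\operatorname{span}\{r\}. \tag{2.3}$$

*Condition (2.2) is void if $\mathcal L=\{0\}$. The projected matrix $G$ of the state is the compression of $T^{-1}$ to $\mathcal E$. The continuation of the state is the sequence*

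$$\mathcal E_0=\mathcal E,\qquad \mathcal E_{j+1}=T(\mathcal E_j+\operatorname{span}\{r\}), \tag{2.4}$$

*and its residual curve is $\rho(j)=\operatorname{dist}(r,\mathcal E_j)$.*

By (2.1), $G$ is the Schur complement of the block $L^HA^{-1}L$ in $C^HU$. Its nonzero eigenvalues are reciprocals of harmonic Ritz values of $T$. From (2.1) and (2.2),

$$\|T\|\le\|A\|,\qquad \|G\|\le\|T^{-1}\|\le(1+2\kappa)\|A^{-1}\|. \tag{2.5}$$

By (2.3) we have $\mathcal E_0\subset\mathcal E_1$, so the spaces $\mathcal E_j$ are nested. If $r\ne0$, then

$$\mathcal L+A(\mathcal E+\operatorname{span}\{r\})=\mathcal L\oplus\mathcal E_1$$

contains $\operatorname{range}(C)=\mathcal L\oplus\mathcal E$ and has exactly one dimension more. Hence some $v\in\mathcal E+\operatorname{span}\{r\}$ is admissible in (1.3). If $r$ is not admissible, we take $v\in\mathcal E$.

Every such $v$ gives the new working space $\mathcal E_1$ and a new residual $r_+\in r+\mathcal E_1$. The new state is regular, because

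$$T^{-1}\mathcal E_1=\mathcal E+\operatorname{span}\{r\}\subset\mathcal E_1+\operatorname{span}\{r_+\}.$$

So the iteration never breaks down, and $\rho(j)$ is the residual norm after $j$ further iterations without truncation. The initial state $(\{0\},\{0\},r_0)$ is regular, and its residual curve is that of full GMRES.

**The effect of discarding a subspace.** The next theorem bounds the effect of a truncation on all later iterations.

THEOREM 2.2. *Let $(\mathcal L,\mathcal E,r)$ be a regular state, let $\chi$ be a monic polynomial of degree $\delta$ whose zeros are eigenvalues of $G$, and let $\mathcal E'=\operatorname{range}(\chi(G))$. Then $(\mathcal L,\mathcal E',r)$ is regular, and its residual curve $\rho'$ satisfies*

$$\rho'(j+\delta)\le(2\kappa)^{2\delta}\rho(j),\qquad j\ge0. \tag{2.6}$$

*Proof.* For $y\in\mathcal E$ we have $T^{-1}y\in Gy+\operatorname{span}\{r\}$. Since $\mathcal E'$ is invariant under $G$, the new state is regular.

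Write $\chi(z)=\prod_i(z-\omega_i)$ and $q(z)=\prod_i(1-\omega_iz)$, so that $q(T)=T^\delta\chi(T^{-1})$. For $y\in\mathcal E$ and $i\ge1$, induction gives

$$T^{-i}y\in G^iy+\operatorname{span}\{r,T^{-1}r,\dots,T^{1-i}r\}.$$

Therefore

$$q(T)y\in T^\delta\chi(G)y+\operatorname{span}\{Tr,\dots,T^\delta r\}\subset\mathcal E'_\delta.$$

Since $q(0)=1$, we also have $q(T)r\in r+\mathcal E'_\delta$. If $q(T)\mathcal E_j\subset\mathcal E'_{j+\delta}$, then

$$q(T)\mathcal E_{j+1}=T\big(q(T)\mathcal E_j+\operatorname{span}\{q(T)r\}\big)\subset T(\mathcal E'_{j+\delta}+\operatorname{span}\{r\})=\mathcal E'_{j+\delta+1}.$$

Hence $q(T)$ maps $r+\mathcal E_j$ into $r+\mathcal E'_{j+\delta}$ for all $j$, and $\rho'(j+\delta)\le\|q(T)\|\rho(j)$. By (2.5), each factor of $q(T)$ has norm at most $1+\kappa(1+2\kappa)\le4\kappa^2$. $\square$

This truncation removes $\dim\ker\chi(G)$ dimensions, whereas its price depends only on $\deg\chi$. If $G$ has simple eigenvalues, the first number is at most the second and nothing is gained. So we have to change $G$ first.

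**The effect of locking a subspace.** Let $\mathcal Y\subset\mathcal E$ have the orthonormal basis $Y$, and suppose that $Y^HGY$ is invertible. The operator

$$S=G-GY(Y^HGY)^{-1}Y^HG \tag{2.7}$$

maps $\mathcal E$ into $\mathcal E\cap\mathcal Y^\perp$. We denote its restriction to $\mathcal E\cap\mathcal Y^\perp$ by $G/\mathcal Y$. For $\mathcal Y=\{0\}$ we set $S=G$.

THEOREM 2.3. *Let $(\mathcal L,\mathcal E,r)$ be a regular state, and let $N=\dim\mathcal E$ be a positive multiple of $4$. Then $\dim\ker G\le1$, and from $C^HU$ one can select a subspace $\mathcal D\subset\mathcal E$ with the following properties.*

(a) *$\dim\mathcal D\ge N/4-2\dim\mathcal L$.*

(b) *$y^HGy\ne0$ for all nonzero $y\in\mathcal D$.*

(c) *For every subspace $\mathcal Y\subset\mathcal D$, the state $(\mathcal L\oplus\mathcal Y,\mathcal E\cap\mathcal Y^\perp,r)$ is regular, has projected matrix $G/\mathcal Y$, and has the same residual curve as $(\mathcal L,\mathcal E,r)$.*

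*Proof.* Put $\alpha=\|A\|$. By (2.3), on a subspace of $\mathcal E$ of codimension at most one we have $Gy=T^{-1}y$, and hence $\|Gy\|\ge\|y\|/\alpha$. In particular $\dim\ker G\le1$.

Write $G=G_1+\mathrm iG_2$ with $G_1,G_2$ Hermitian. One of the four matrices $\pm G_1,\pm G_2$ has at least $N/4$ eigenvalues that are at least $1/(2\alpha)$. Otherwise, the spectral subspaces of $G_1$ and $G_2$ for the interval $(-1/(2\alpha),1/(2\alpha))$ would both have codimension at most $N/2-2$. Their intersection with the subspace above would contain a unit vector $y$, and we would get $1/\alpha\le\|Gy\|<1/\alpha$.

Among the four matrices, take one whose $(N/4)$th largest eigenvalue is largest. Let $\mathcal D$ consist of the vectors $y$ in the span of its $N/4$ leading eigenvectors that satisfy

$$L^HA^{-1}y=0,\qquad y^HA^{-1}L=0. \tag{2.8}$$

Then (a) holds. Moreover $|y^HGy|\ge\|y\|^2/(2\alpha)$ on $\mathcal D$, which gives (b).

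Let $\mathcal Y\subset\mathcal D$. By (2.1) and (2.8), the matrix $[L|Y]^HA^{-1}[L|Y]$ is block diagonal with blocks $L^HA^{-1}L$ and $Y^HGY$. Both have inverses of norm at most $2\alpha$, so (2.2) is preserved.

Let primes refer to the new state. Since $T'$ is a compression of $T$, formula (2.1) with $T,Y$ in place of $A,L$ gives

$$(T')^{-1}y=T^{-1}y-T^{-1}Y(Y^HGY)^{-1}Y^HGy,\qquad y\in\mathcal E'.$$

This vector lies in $Sy+\operatorname{span}\{r\}$. Hence (2.3) is preserved and $G'=G/\mathcal Y$.

Finally, we show by induction that $\mathcal E_j=\mathcal Y\oplus\mathcal E'_j$. If this holds for $j$, then

$$\mathcal L'\oplus\mathcal E'_{j+1}=\mathcal L'+A(\mathcal E'_j+\operatorname{span}\{r\})\subset\mathcal L+A(\mathcal E_j+\operatorname{span}\{r\})=\mathcal L\oplus\mathcal E_{j+1},$$

because $\mathcal Y\subset\mathcal E_{j+1}$. The two sides have the same dimension, since $T$ and $T'$ are invertible and $r\perp\mathcal Y$. This completes the induction, and $r\perp\mathcal Y$ gives $\rho'=\rho$. $\square$

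So locking does not affect the convergence. It only commits storage.

## 3. Selecting the subspace to lock.

We now look for a small space $\mathcal Y$ such that a polynomial of low degree in $G/\mathcal Y$ has a large kernel. For Hermitian matrices, compressions with multiple eigenvalues can be obtained from the converse of the interlacing theorem [9]. For unrestricted low rank feedback, the attainable Jordan structures are known from control theory [18]. Here the matrix is general and the projection must be orthogonal.

We will construct $k$ vectors whose block minimal residual polynomial is essentially a scalar polynomial. The first step is to make several Hermitian forms simultaneously scalar on a $k$-dimensional subspace. For fixed forms, this problem has been treated with Tverberg's theorem, in a dimension that is quadratic in the number of forms [12], [13, Proposition 2.4]. We need a linear bound, and approximate solutions that depend continuously on a parameter. The averaging step below is modeled on Roudneff's variational proof of Tverberg's theorem [19].

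LEMMA 3.1. *Let $\Omega\subset\mathbb C^d$ be a closed ball. Let the Hermitian matrices $H_1,\dots,H_{2d}\in\mathbb C^{\mu\times\mu}$ and the matrix $F\in\mathbb C^{s\times\mu}$ be Lipschitz functions of $c\in\Omega$, and let $\mu-s\ge(3d+2)k$. For $X\in\mathbb C^{\mu\times k}$ with orthonormal columns, define*

$$B_i=X^HH_iX,\qquad \Lambda_i=B_i-\frac{\operatorname{tr}B_i}{k}I,\qquad f(c,X)=\sum_{i=1}^{2d}\|\Lambda_i\|_F^2+\|FX\|_F^2.$$

*Then for every $\varepsilon>0$ there is a Lipschitz function $X(c)$, with orthonormal columns, such that $f(c,X(c))\le\varepsilon$ on $\Omega$.*

*Proof.* Fix a small $t>0$. We show how to improve a given Lipschitz function $X=X(c)$. The constants in the terms $O(t^j)$ depend only on the dimensions and on the maximal norms of the $H_i$ and $F$. In particular, they do not depend on the function $X$.

For each $c$, write $f=f(c,X(c))$ and define three Hermitian forms in $Z\in\mathbb C^{\mu\times k}$:

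$$
\begin{aligned}
w(Z)&=2\sum_i\operatorname{tr}\big(\Lambda_iZ^HH_iZ-\Lambda_iB_iZ^HZ\big)-\operatorname{tr}\big(X^HF^HFXZ^HZ\big),\\
p(Z)&=\|X^HZ\|_F^2+\sum_i\|X^HH_iZ\|_F^2+\|FZ\|_F^2,\\
Q(Z)&=w(Z)+(f/k-t)\|Z\|_F^2+t^{-4}p(Z).
\end{aligned}
$$

Suppose that $\|Z\|_F=1$ and $Q(Z)<0$. Then $p(Z)=O(t^4)$ and $w(Z)<t-f/k$. Put

$$X_+=(X+tZ)\big((X+tZ)^H(X+tZ)\big)^{-1/2}.$$

Since $(X+tZ)^H(X+tZ)=I+t^2Z^HZ+O(t^3)$, we obtain

$$
\begin{aligned}
X_+^HH_iX_+&=B_i+t^2\big(Z^HH_iZ-\tfrac12Z^HZB_i-\tfrac12B_iZ^HZ\big)+O(t^3),\\
FX_+&=FX\big(I-\tfrac12t^2Z^HZ\big)+O(t^3).
\end{aligned}
$$

As $\Lambda_i$ has trace zero and commutes with $B_i$, it follows that

$$f(c,X_+)=f+t^2w(Z)+O(t^3)\le(1-t^2/k)f+O(t^3). \tag{3.1}$$

Next we show that $Q$ has at least $d+1$ negative eigenvalues. Let $\mathcal N$ be the space of all $z\in\mathbb C^\mu$ with $X^Hz=0$, $X^HH_iz=0$ for all $i$, and $Fz=0$. Its dimension is at least $\mu-s-(2d+1)k>dk$. Let $e_1,\dots,e_k$ be the Cartesian basis of $\mathbb C^k$. For a unit vector $z\in\mathcal N$ we have $p(ze_l^H)=0$. Using $\operatorname{tr}\Lambda_i=0$ and $\operatorname{tr}(\Lambda_iB_i)=\|\Lambda_i\|_F^2$, we find

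$$\sum_{l=1}^kQ(ze_l^H)=-2\sum_i\|\Lambda_i\|_F^2-\|FX\|_F^2+f-kt<0. \tag{3.2}$$

If each of the $k$ forms $z\mapsto Q(ze_l^H)$ had at most $d$ negative eigenvalues on $\mathcal N$, they would all be nonnegative on a common subspace of codimension at most $dk$. This contradicts (3.2).

It remains to choose $Z$ as a Lipschitz function of $c$. Let $\Theta(c)$ be the negative part of the Hermitian matrix of $Q$. Taking the negative part is a projection onto a convex cone in the Frobenius norm, so $\Theta$ is Lipschitz. By compactness, its $(d+1)$st singular value is bounded away from zero on $\Omega$.

Cover $\Omega$ by $O(\eta^{-2d})$ balls of radius $\eta$ with centers in $\Omega$. If $\|Z_0\|_F\le1$ and $\Theta(c)Z_0=0$ for some $c$ in the ball with center $c_0$, then $\|\Theta(c_0)Z_0\|_F=O(\eta)$. The set of such $Z_0$ has volume $O(\eta^{2d+2})$. Summing over the balls and letting $\eta\to0$, we see that almost every $Z_0$ satisfies $\Theta(c)Z_0\ne0$ for all $c\in\Omega$. For such a $Z_0$, the function

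$$Z(c)=\Theta(c)Z_0/\|\Theta(c)Z_0\|_F$$

is Lipschitz and satisfies $Q(Z(c))<0$.

Thus $X_+$ is again Lipschitz, and (3.1) holds on all of $\Omega$. Starting from a constant function and repeating this step finitely often, we reach $\max_\Omega f=O(t)$. $\square$

THEOREM 3.2. *Let $G\in\mathbb C^{N\times N}$, and let $\mathcal M$ and $\mathcal D$ be subspaces with $\dim\mathcal M+\dim\mathcal D-N\ge(3d+2)k$. Then there are a matrix $X$ with $k$ orthonormal columns in $\mathcal M$ and a nonzero polynomial $\varphi$ of degree at most $d$ such that*

$$\operatorname{range}(\varphi(G)X)\subset\mathcal D,\qquad (G^jX)^H\varphi(G)X=0,\quad j=1,\dots,d. \tag{3.3}$$

*Proof.* Let $\varepsilon>0$, $\Omega=\{c\in\mathbb C^d:\|c\|^2\le k/\varepsilon\}$, and $\varphi_c(z)=1+\sum_{j=1}^dc_jz^j$. We apply Lemma 3.1 in the space $\mathcal M$. For the $H_i$ we take the Hermitian real and imaginary parts of the compressions of $(G^j)^H\varphi_c(G)$, $j=1,\dots,d$. For $F$ we take the restriction of $\varphi_c(G)$ followed by the orthogonal projection onto $\mathcal D^\perp$, so $s=N-\dim\mathcal D$.

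With the resulting $X=X(c)$, define a continuous map $g:\Omega\to\mathbb C^d$ by

$$g_j(c)=\operatorname{tr}\big((G^jX)^H\varphi_c(G)X\big).$$

Then

$$\operatorname{Re}\,c^Hg(c)=\|\varphi_c(G)X\|_F^2-\operatorname{Re}\operatorname{tr}\big(X^H\varphi_c(G)X\big)\ge-k/4.$$

So $\operatorname{Re}\,c^H(g(c)+\varepsilon c)>0$ on the boundary of $\Omega$. By Brouwer's theorem, $g(c)+\varepsilon c=0$ for some $c\in\Omega$, and there $\|g(c)\|\le\sqrt{k\varepsilon}$.

At this point both the traces and the trace-free parts of the matrices $(G^jX)^H\varphi_c(G)X$ are $O(\sqrt\varepsilon)$, and so is the component of $\varphi_c(G)X$ in $\mathcal D^\perp$. Divide $\varphi_c$ by the norm of its coefficient vector. This norm is at least one, so the errors do not increase. A convergent subsequence for $\varepsilon\to0$ gives (3.3). $\square$

A solution of (3.3) is useless if $X$ lies in a small invariant subspace. We choose $\mathcal M$ to exclude such degeneracy. The proof uses the controllability indices of linear systems theory [18].

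LEMMA 3.3. *Suppose that all eigenvalues of $G\in\mathbb C^{N\times N}$ have geometric multiplicity at most $k$. Let $s$ be an integer and $\Delta>0$ a real number with $\Delta(N/d+2k)<sk$. Then there is a subspace $\mathcal M_0$ of codimension at most $s$ such that $\dim K^d(G,X)>\Delta$ for every $X$ with $k$ independent columns in $\mathcal M_0$.*

*Proof.* We first bound the dimension of the algebraic set

$$\Sigma=\{X\in\mathbb C^{N\times k}:\dim K^d(G,X)\le\Delta\}.$$

For $X=[x_1\,\cdots\,x_k]\in\Sigma$, scan the columns of $[X|GX|\cdots|G^{d-1}X]$ from left to right, and retain those that are independent of their predecessors. If $G^jx_l$ is dependent, so is $G^{j+1}x_l$. Hence the retained columns are the $G^jx_l$ with $j<d_l$, for certain integers $d_l\le d$ with $\sum_ld_l\le\Delta$. There are finitely many possibilities for these integers, and we fix one.

Let $J=\{l:d_l<d\}$. At most $\Delta/d$ indices lie outside $J$. For $l\in J$ we have a relation

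$$G^{d_l}x_l=\sum_{i=1}^k\sum_{j<d_i}\gamma_{lij}G^jx_i. \tag{3.4}$$

The coefficients $\gamma_{lij}$ and the columns outside $J$ amount to at most $k\Delta+N\Delta/d$ parameters. Once these are fixed, (3.4) is a linear system for the columns in $J$. Its block matrix is $P(G)$, where

$$P_{li}(z)=\delta_{li}z^{d_i}-\sum_{j<d_i}\gamma_{lij}z^j,\qquad l,i\in J.$$

The polynomial $\det P$ is monic of degree $\sum_{l\in J}d_l\le\Delta$. If $p_1,p_2,\dots$ are the diagonal entries of the Smith form of $P$, then

$$\dim\ker P(G)=\sum_i\dim\ker p_i(G)\le k\sum_i\deg p_i\le k\Delta.$$

Therefore $\dim\Sigma\le\Delta(N/d+2k)<sk$.

Now consider the pairs $(X,\Phi)$ with $X\in\Sigma$ of rank $k$, $\Phi\in\mathbb C^{s\times N}$, and $\Phi X=0$. They form a set of dimension at most $\dim\Sigma+s(N-k)<sN$. So some $\Phi$ occurs in no pair, and we take $\mathcal M_0=\ker\Phi$. $\square$

We can now select the truncation.

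THEOREM 3.4. *Let $k,d\ge1$ and $N=48kd$. Let $G\in\mathbb C^{N\times N}$ satisfy $\dim\ker G\le1$, and let $\mathcal D$ be a subspace of dimension at least $10kd$ on which $y^HGy\ne0$ for $y\ne0$. Then there are a subspace $\mathcal Y\subset\mathcal D$ and a monic polynomial $\chi$, whose zeros are eigenvalues of $G/\mathcal Y$, such that $\nu=\dim\ker\chi(G/\mathcal Y)$ satisfies*

$$\nu\ge1,\qquad \deg\chi\le\frac{13\nu}{k},\qquad \dim\mathcal Y\le\frac{13\nu}{d}. \tag{3.5}$$

*Proof.* If $G$ has an eigenvalue $\omega$ of geometric multiplicity greater than $k$, we take $\mathcal Y=\{0\}$ and $\chi(z)=z-\omega$.

Otherwise we apply Lemma 3.3 with $s=4kd$ and $\Delta=kd/13$. This is allowed, because $N/d+2k=50k$. Let

$$\mathcal M=\{x\perp\ker G:\ Gx\in\mathcal M_0\}.$$

Its codimension is at most $4kd+1$, so

$$\dim\mathcal M+\dim\mathcal D-N\ge6kd-1\ge(3d+2)k.$$

Take $X$ and $\varphi$ from Theorem 3.2, and set

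$$\mathcal Y=\operatorname{range}(\varphi(G)X),\qquad \mathcal V=K^d(G,GX).$$

Then $\mathcal Y\subset\mathcal D$, $\dim\mathcal Y\le k$, and $\mathcal V\perp\mathcal Y$. The matrix $GX$ has $k$ independent columns in $\mathcal M_0$, so $\dim\mathcal V>kd/13$.

By the assumption on $\mathcal D$, the operator $S$ in (2.7) is defined. It vanishes on $\mathcal Y$, and $Sv=Gv$ whenever $Gv\perp\mathcal Y$. Since $\mathcal V\perp\mathcal Y$, we obtain $S^jX=G^jX$ for $0\le j\le d$. Hence, for $1\le j\le d$,

$$\varphi(S)G^jX=S^j\varphi(S)X=S^j\varphi(G)X=0.$$

Thus $\mathcal V\subset\ker\varphi(G/\mathcal Y)$. To obtain $\chi$, remove from $\varphi$ the linear factors whose zeros are not eigenvalues of $G/\mathcal Y$, and normalize. This does not change the kernel. So $\nu>kd/13$ and $\deg\chi\le d$, and (3.5) follows. $\square$

## 4. Implementation.

Given $m$ and $d\le\sqrt m$, we set

$$k=\lceil26m/d^2\rceil,\qquad N=48kd,$$

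so that $26m\le kd^2\le27m$. We start with $\mathcal L=\mathcal E=\{0\}$ and carry out the iteration (1.3), adding each new vector $c$ to $\mathcal E$. Whenever $\dim\mathcal E$ reaches $N$ and $r\neq0$, we truncate as follows.

1. From $C^HU$, compute $G$ and the space $\mathcal D$ of Theorem 2.3.
2. By any fixed rule, select $\mathcal Y$ and $\chi$ as in Theorem 3.4.
3. Replace $\mathcal L$ by $\mathcal L\oplus\mathcal Y$, and $\mathcal E$ by $\operatorname{range}(\chi(G/\mathcal Y))$.

*Proof of Theorem 1.1.* Consider the first $m+d^2\le2m$ iterations. Let $\nu_i$ and $\delta_i$ be the values of $\nu$ and $\deg\chi$ in the $i$th truncation. An iteration adds one column to $C$, and the $i$th truncation removes $\nu_i$ columns. Hence at all times $\sum_i\nu_i\le2m$, where the sum is over the truncations carried out so far. By (3.5),

$$\dim\mathcal L\le\frac{26m}{d}\le kd,\qquad \sum_i\delta_i\le\frac{26m}{k}\le d^2. \tag{4.1}$$

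At the next truncation, Theorem 2.3 therefore gives $\dim\mathcal D\ge10kd$, and Theorem 3.4 applies. By induction, all truncations are well defined and all states are regular. The number of columns of $C$ is at most

$$N+kd=49kd\le1323\,m/d.$$

Let $\rho_i(j)$ be the residual norm at iteration $j$, counted from the start, if only the first $i$ truncations are carried out. Then $\rho_0(j)=\|\hat r_j\|$. We claim that

$$\rho_i(j+\delta_i)\le(2\kappa)^{2\delta_i}\rho_{i-1}(j),\qquad j\ge0. \tag{4.2}$$

Suppose that the $i$th truncation follows iteration $j_i$. For $j\ge j_i$, (4.2) follows from Theorem 2.3(c) and Theorem 2.2. For $j<j_i$, it follows from $\rho_i(j+\delta_i)\le\rho_i(j)=\rho_{i-1}(j)$.

Combining the inequalities (4.2), and writing $\delta=\sum_i\delta_i\le d^2$, we obtain for $j\le m$

$$\|r_{j+d^2}\|\le\|r_{j+\delta}\|\le(2\kappa)^{2\delta}\|\hat r_j\|.\qquad\square$$

An iteration takes one matrix-vector product and $O(m/d)$ vector operations, including the update of $C^HU$. A truncation takes no matrix-vector products, and the new $C$ and $U$ can be formed in place, row by row. Neither $A^H$ nor an estimate of $\kappa$ is needed.

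Step 2 is a problem of polynomial equations and inequalities for a matrix of order $N$. Our proof that it is solvable uses Brouwer's theorem, and we make no claim about its cost. We have not tried to optimize the constants.

## 5. A lower bound for the delay.

In the strategy above, each truncation has its own locked vectors and adds its own delay. There can be on the order of $d$ truncations of degree $d$, which explains the total $d^2$. We now prove Theorem 1.4, which shows that no $M$-vector method can avoid such an accumulation.

We use an adversary argument. The method has to identify the last column of a companion matrix, while the inner product is only partly known to it. We fix a method and put $h=d^2$.

**The family of systems.** We identify $\mathbb C^n$ with the polynomials of degree less than $n$, and let $e_p$ be the coefficient vector of $z^p$, $0\le p<n$. The symbol $\perp$ refers to the Euclidean inner product of coefficient vectors.

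For a polynomial $a$ of degree at most $n-h$, let $S_a$ be multiplication by $z$ modulo $z^n-a(z)$. For a positive definite matrix $\Gamma$, let

$$A=\Gamma^{1/2}S_a\Gamma^{-1/2},\qquad b=\Gamma^{1/2}e_0.$$

Running the method on this system amounts to running it on $(S_a,e_0)$ with the inner product $y^H\Gamma x$. Since $S_1$ is the cyclic shift, $\kappa\le2$ for all $(a,\Gamma)$ near $(1,I)$.

Run $n-1$ iterations with $(a,\Gamma)=(1,I)$. Let $\mathcal X_s$ be the span of the stored vectors and the product in iteration $s$, and let $\mathcal X_0=\operatorname{span}\{e_0\}$. The elements of $\mathcal X_s$ have degree at most $s$, so $a$ has played no role yet. For $0\le p<n$ define the decreasing spaces

$$\mathcal Z_p=\operatorname{span}\{e_0\}+\mathcal X_p+\dots+\mathcal X_{n-1}.$$

Since $\dim\mathcal X_p\le M+1$ and each later iteration contributes at most one dimension,

$$\dim\mathcal Z_p\le n-p+M+1. \tag{5.1}$$

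Let $\mathcal X$ be the span of the vectors stored after iteration $n-1$. It is contained in every $\mathcal Z_p$. Let $\Pi$ be the set of degrees of its nonzero elements, so $|\Pi|\le M$. Choose the basis $x_\pi$, $\pi\in\Pi$, of $\mathcal X$ with $\deg x_\pi=\pi$ and $e_{\pi'}^Hx_\pi=\delta_{\pi\pi'}$ for $\pi'\in\Pi$. We consider the matrices

$$\Gamma=I+\sum_{\pi\in\Pi}(e_\pi v_\pi^H+v_\pi e_\pi^H),\qquad v_\pi\perp\mathcal Z_\pi. \tag{5.2}$$

We have $e_\pi\perp\mathcal X_s$ if $s<\pi$, and $v_\pi\perp\mathcal X_s$ if $s\ge\pi$. So (5.2) changes no inner product seen so far, and the first $n-1$ iterations are the same for all parameters $\theta=(a,(v_\pi))$. Moreover, $\Gamma x_\pi=x_\pi+v_\pi$.

We regard the parameter space as a real vector space. Let $\Omega_0$ be an open ball around $a=1$, $v_\pi=0$, on which $\Gamma$ is positive definite and $\kappa\le2$.

**The remaining iterations.** We let the method perform $h-1$ further iterations, and then multiply its approximate solution by the matrix. This gives $h$ products. Before reduction modulo $z^n-a$, the $i$th product is a polynomial $g_i+z^nu_i$ that is divisible by $z$, with $\deg g_i<n$ and $\deg u_i<h$. It is determined by the earlier inner products. After reduction it equals

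$$y_i=g_i+u_ia.$$

All new inner products are determined by the earlier ones and by the list

$$\psi_i(\theta)=\big((x_\pi+v_\pi)^Hy_i,\ \pi\in\Pi;\quad y_j^H\Gamma y_i,\ j\le i\big).$$

For $\lambda\in\mathbb C^i$ write $y_\lambda=\sum_j\lambda_jy_j$ and $u_\lambda=\sum_j\lambda_ju_j$, and define

$$\mathcal R_{i,p}=\{\lambda\in\mathbb C^i:y_\lambda\in\mathcal Z_p\}.$$

We construct nonempty smooth manifolds $\Omega_0\supset\Omega_1\supset\dots\supset\Omega_h$ such that $\psi_1,\dots,\psi_i$ are constant on $\Omega_i$. On $\Omega_{i-1}$ the polynomials $g_i$ and $u_i$ are fixed. With these fixed polynomials, $\psi_i$ is a smooth function on the whole parameter space.

By the lower semicontinuity of rank, $\Omega_{i-1}$ has a nonempty open subset on which the restriction of $\psi_i$ has constant rank and all $\mathcal R_{i,p}$ have constant dimension. Let $\Omega_i$ be a nonempty level set of $\psi_i$ in this subset. By the constant rank theorem and induction, $\Omega_i$ is a manifold whose tangent space is the common kernel of the differentials of $\psi_1,\dots,\psi_i$.

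Fix $\theta\in\Omega_h$. From now on, all quantities are evaluated at $\theta$. Let $\mathcal A_i$ be the real vector space of the $a$-components $\dot a$ of the tangent vectors of $\Omega_i$ at $\theta$.

Since $\mathcal R_{i,p}$ has constant dimension near $\theta$ in $\Omega_{i-1}$, every $\lambda\in\mathcal R_{i,p}$ extends there to a smooth function with $y_\lambda\in\mathcal Z_p$. Differentiating this relation gives

$$u_\lambda\dot a\in\mathcal Z_p+\operatorname{span}\{y_1,\dots,y_h\}\qquad\text{for }\lambda\in\mathcal R_{i,p},\ \dot a\in\mathcal A_{i-1}. \tag{5.3}$$

*Proof of Theorem 1.4.* Suppose that the approximate solution after $n+h-2$ iterations is exact for the system given by $\theta$. Then $y_h=e_0$, which lies in every $\mathcal Z_p$. Also $u_h\ne0$, for otherwise $y_h$ would be divisible by $z$. Hence

$$\tau(p)=\min\{i:\ u_\lambda\ne0\text{ for some }\lambda\in\mathcal R_{i,p}\}$$

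is well defined, nondecreasing in $p$, and between $1$ and $h$. Multiplication by a nonzero polynomial is injective, so (5.1) and (5.3) give

$$\dim_{\mathbb R}\mathcal A_{\tau(p)-1}\le2(n-p+M+1+h). \tag{5.4}$$

We now derive a bound in the other direction. Let $0\le p<p'<n$, and put

$$i=\tau(p')-1,\qquad \ell=|\Pi\cap[p,p')|,\qquad \sigma=\tau(p')-\tau(p).$$

Let $\mathcal S$ be the space of polynomials $\dot a$ of degree at most $n-h$ that are divisible by $z^p$ and satisfy

$$(x_\pi+v_\pi)^H(u_\lambda\dot a)=0 \tag{5.5}$$

for all $\pi\in\Pi\cap[p,p')$ and all $\lambda\in\mathcal R_{i,\pi}$.

For these $\pi$ we have $\mathcal R_{i,\pi}\subset\mathcal R_{i,p}$. The map $\lambda\mapsto u_\lambda$ has rank at most $\sigma$ on $\mathcal R_{i,p}$, because it vanishes on the elements supported in the first $\tau(p)-1$ positions. Therefore

$$\dim_{\mathbb R}\mathcal S\ge2(n-h+1-p-\ell\sigma). \tag{5.6}$$

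We claim that, for $1\le j\le i$, the space $\mathcal S\cap\mathcal A_j$ has real codimension at most $3h^2$ in $\mathcal S\cap\mathcal A_{j-1}$.

Let $\dot a\in\mathcal S\cap\mathcal A_{j-1}$. The spaces $\mathcal R_{j,\pi}$, $\pi\in\Pi$, are nested. So the largest has a basis, of at most $h$ vectors, that contains a basis of each of them. For each basis vector $\lambda$, take the largest $\pi\in\Pi$ with $\lambda\in\mathcal R_{j,\pi}$, and require that $u_\lambda\dot a\in\mathcal Z_\pi$. By (5.3), this imposes at most $2h^2$ real linear conditions on $\dot a$ in total. Under these conditions,

$$u_\lambda\dot a\in\mathcal Z_\pi\qquad\text{for all }\pi\in\Pi,\ \lambda\in\mathcal R_{j,\pi}. \tag{5.7}$$

It follows that (5.5) holds for all $\pi\in\Pi$ and $\lambda\in\mathcal R_{j,\pi}$:

- If $\pi<p$, then $x_\pi\perp u_\lambda\dot a$ because $z^p$ divides $\dot a$, and $v_\pi\perp u_\lambda\dot a$ by (5.7).
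- If $p\le\pi<p'$, it holds by the definition of $\mathcal S$.
- If $\pi\ge p'$, then $u_\lambda=0$ because $j<\tau(p')\le\tau(\pi)$.

These are exactly the conditions for the systems

$$\dot v_\pi\perp\mathcal Z_\pi,\qquad \dot v_\pi^Hy_l=-(x_\pi+v_\pi)^H(u_l\dot a),\quad l=1,\dots,j,$$

to be solvable. Their minimum norm solutions depend real-linearly on $\dot a$. In the direction $(\dot a,(\dot v_\pi))$, all entries $(x_\pi+v_\pi)^Hy_l$ of $\psi_1,\dots,\psi_j$ have derivative zero.

The remaining entries form a Hermitian matrix of order $j$. Their derivatives vanish after we impose at most $h^2$ further real linear conditions on $\dot a$. The direction is then tangent to $\Omega_j$, so $\dot a\in\mathcal A_j$. This proves the claim.

Since $\mathcal S\subset\mathcal A_0$, the claim gives $\dim_{\mathbb R}\mathcal A_i\ge\dim_{\mathbb R}\mathcal S-3h^3$. Together with (5.6) and with (5.4) for $p'$, this yields

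$$\ell\sigma\ge p'-p-M-2h-\tfrac32h^3\ge p'-p-2M, \tag{5.8}$$

where we used $M\ge4h^3$.

We apply (5.8) to the $d$ intervals $[3M(l-1),3Ml)$, $l=1,\dots,d$, which is possible because $3dM<n$. The corresponding numbers satisfy

$$\ell_l\sigma_l\ge M,\qquad \sum_l\ell_l\le M,\qquad \sum_l\sigma_l\le h-1.$$

By the Cauchy–Schwarz inequality,

$$d^2M\le\Big(\sum_{l=1}^d\sqrt{\ell_l\sigma_l}\Big)^2\le M(h-1)=M(d^2-1),$$

which is a contradiction. $\square$

## 6. Conclusions.

Truncations of GCR that are selected from past information alone can guarantee a convergence bound relative to full GMRES, for every nonsingular system in exact arithmetic. Reducing the storage by a factor of order $d$ costs a delay of $d^2$ iterations and a factor of at most $(2\kappa)^{2d^2}$. For the methods of Definition 1.3, and in the range of Theorem 1.4, the order of this delay is optimal.

The proof relies on the freedom, emphasized in [5], to keep arbitrary subspaces. It also suggests a new criterion for using that freedom: a subspace is worth keeping if projecting it out makes the remaining harmonic Ritz values coalesce.

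Several questions remain open. We do not know whether the factor $(2\kappa)^{2d^2}$ can be reduced substantially, or whether the lower bound holds without the restriction $M\ge4d^6$. A practical method would need smaller constants, an efficient way to solve (3.3) approximately, and an analysis of inexact coalescence and rounding errors.
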